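# A matrix-smoothed support vector machine for ε-insensitive regression and its spectral complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study ε-support vector regression with squared loss. Gu, Chen, Ko, Lee and Chen proved that a smoothing Newton method for this problem converges globally and locally quadratically. We construct a different method, whose smoothing parameter is a small triangular matrix, and bound its total number of steps. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $2C\bar A^T\bar A$, where $\bar A$ is the augmented data matrix and $C$ is the penalty parameter. Let $h$ be the least $j\ge1$ with $\lambda_{j+1}\le j$, and let $\kappa=36+\lambda_1$. In exact arithmetic, after one singular value decomposition, the method reaches accuracy $\zeta$ relative to the scale of the data in $O(\sqrt h\,\ln^{11}\kappa\,\ln(\kappa/\zeta))$ Newton-type steps. Each step uses an $h\times h$ Newton matrix. With an active-set test, the method terminates at the exact solution without any nondegeneracy assumption. For the kernel model of Gu et al. with $m$ samples, fixed $C$, and any positive semidefinite kernel bounded by one, the count is $O(m^{1/3})$ up to logarithmic factors, compared with $m^{1/2}$ for path-following methods.

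**Keywords** Support vector machine · ε-insensitive loss · Smoothing Newton algorithm · Iteration complexity · Douglas–Rachford splitting

## 1 Introduction

Support vector regression fits a function to samples $(A_1,y_1),\dots,(A_m,y_m)\in\mathbb R^n\times\mathbb R$ while ignoring errors smaller than a tolerance $\varepsilon>0$. Let $A$ be the matrix with rows $A_i^T$, let $\bar A=(A,\mathbf 1)$, and write $|t|_\varepsilon=\max\{0,|t|-\varepsilon\}$. For a linear regression function and a penalty parameter $C>0$, the model with squared loss is

$$\min_{\omega\in\mathbb R^{n+1}}F(\omega):=\frac12\|\omega\|^2+\frac C2\sum_{i=1}^m|\bar A_i^T\omega-y_i|_\varepsilon^2. \tag{1}$$

The function $F$ is strongly convex but not twice differentiable. We denote its minimizer by $\omega^*$.

Lee, Hsieh and Huang [10] smoothed (1) with a fixed parameter. Gu, Chen, Ko, Lee and Chen [9] made the parameter an unknown of the Newton system, and proved global and local quadratic convergence to $\omega^*$ [9, Theorems 4.1 and 4.2]. Yin and Li [19] obtained the same properties for a semismooth Newton method, and Mangasarian [14] proved finite termination for the corresponding classification problem. These results do not give a useful bound on the number of steps that precede the fast local phase.

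Global bounds are known for other methods. Accelerated gradient and splitting methods need a number of steps per digit proportional to the square root of the condition number [8,15]. Burke and Xu [3] bounded a non-interior path-following method in terms of the dimension and the extreme eigenvalues. Dai, Diao, Liu and Zhang [7] recently gave a smoothing Newton method that attains the interior-point bound, which is $O(\sqrt m)$ steps per digit for a conic formulation of (1). For linear programs, Lee and Sidford [11] replaced $m$ by the rank, up to logarithmic factors. Carmon et al. [4] obtained bounds in terms of the radius on which the Hessian is stable. None of these bounds exploits the decay of the spectrum.

In this paper we prove a bound that does. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $2C\bar A^T\bar A$, continued by zeros, and put

$$h:=\min\{j\ge1:\lambda_{j+1}\le j\},\qquad \kappa:=36+\lambda_1. \tag{2}$$

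For $0<\zeta<1$, our method finds $\omega$ with $\|\omega-\omega^*\|\le\zeta\sqrt{2C(\|y\|^2+m\varepsilon^2)}$ in

$$O\big(\sqrt h\,\ln^{11}\kappa\,\ln(\kappa/\zeta)\big)$$

Newton-type steps. We have $\sqrt h\le1+\min_{j\ge0}(\sqrt j+\sqrt{\lambda_{j+1}})$. Up to logarithms, the condition-number bound and the rank bound are therefore the two extreme choices of $j$. An intermediate $j$ can be better than both by a polynomial factor. For the kernel model of [9, Sect. 5], with fixed $C$ and a bounded positive semidefinite kernel, it lowers the exponent of $m$ from $1/2$ to $1/3$ for all data sets.

Several ingredients come from earlier work.

- Treating the large eigenvalues separately is classical for conjugate gradients [2].
- Smoothing the plus function by convolution follows Chen and Mangasarian [6].
- Our smoothed objective is a Gaussian variational objective. Its optimality conditions, its convexity in the Cholesky factor, and natural-gradient updates of that factor appear in [16], [5] and [18], respectively. Here it plays the role that the leverage-score weights play in [11].
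- The outer iteration is a relaxed Douglas–Rachford step [13] in a selected metric [8]. Splitting has been combined with barriers in [1,12,17].
- Starting along an auxiliary path is standard for interior-point methods [15].

The new step is to couple the splitting and the smoothing through a single quantity $\mathcal E$. When $\mathcal E$ is small, the next smoothed problem is easy to solve. When it is large, the splitting residual drops. This makes the costs $\sqrt j$ and $\sqrt{\lambda_{j+1}}$ add rather than multiply.

We work in exact real arithmetic, with elementary functions, the standard normal distribution function $\Phi$, and one singular value decomposition of $\bar A$. A Newton-type step forms an $h\times h$ Newton matrix and all $2m$ smoothing widths. It costs $O(mh^2)$ operations, which is at most the order of forming one dense Newton matrix in [9]. The improvement concerns the number of such steps. The constants are large, and we make no claim about practical running times.

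Section 2 introduces the smooth model and a corrector for it. Section 3 compares its solutions for different parameters. Section 4 presents the algorithm and its convergence, and Sect. 5 treats nonlinear kernels. Throughout, $[\cdot]_+$ is the componentwise positive part, and $B_i^T$ is the $i$-th row of a matrix $B$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm and inner product by $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The operator $\operatorname{tril}$ sets the entries above the diagonal to zero.

## 2 The matrix-smoothed support vector machine

Since $|t|_\varepsilon^2=[t-\varepsilon]_+^2+[-t-\varepsilon]_+^2$, we have $F(\omega)=\frac12\|\omega\|^2+\frac12\|[G\omega-c]_+\|^2$, where

$$G=\sqrt C\begin{pmatrix}\bar A\\-\bar A\end{pmatrix},\qquad c=\sqrt C\begin{pmatrix}\varepsilon\mathbf 1+y\\ \varepsilon\mathbf 1-y\end{pmatrix},\qquad \|c\|^2=2C(\|y\|^2+m\varepsilon^2).$$

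The eigenvalues of $G^TG$ are the $\lambda_j$, and (2) gives $h\le\operatorname{rank}\bar A$. Let the columns of $W$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_h$. Define

$$N=\max\{6,\sqrt{h+1}\},\qquad B=\frac{GW}N\in\mathbb R^{2m\times h},$$

$$P=I+BB^T,\qquad M=\frac{I+GG^T}N,\qquad S=P(P+M)^{-1}.$$

On $\mathbb R^{2m}$ we also use the inner product $\langle a,a'\rangle_*=a^TP^{-1}a'$ and its norm $\|\cdot\|_*$.

**Lemma 2.1** *With this notation, the following statements hold.*

(a) *$h\le1+j+\lambda_{j+1}$ for every integer $j\ge0$. Moreover, $N^2\le\kappa$ and $1+\|B\|_F^2\le\kappa$.*

(b) *$N^{-1}P\preceq M\preceq NP$. In the norm $\|\cdot\|_*$, the operator $S$ has norm at most $1$, and $I-2S$ has norm at most $q:=(N-1)/(N+1)$.*

*Proof* (a) The integer $i=\max\{1,j,\lceil\lambda_{j+1}\rceil\}$ satisfies $\lambda_{i+1}\le i$, so $h\le i$. Taking $j=0$ gives $N^2\le\kappa$. Also $\|B\|_F^2\le h\lambda_1/N^2\le\lambda_1$.

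(b) The matrices $P$ and $M$ commute. On the range of $B$, the eigenvalues of $P^{-1}M$ are $N(1+\lambda_j)/(N^2+\lambda_j)$. On its orthogonal complement they are $(1+\lambda)/N$ with $0\le\lambda\le h\le N^2-1$. All of them lie in $[1/N,N]$. Finally, $S$ is self-adjoint for $\langle\cdot,\cdot\rangle_*$, with eigenvalues $1/(1+x)$ for $x\in[1/N,N]$. □

Let $\xi$ be a standard normal vector in $\mathbb R^h$. Our smoothing function is

$$\phi(\tau)=\tfrac12\,\mathbb E\,[t+\sigma^T\xi]_+^2,\qquad \tau=(t,\sigma)\in\mathbb R\times\mathbb R^h.$$

Both $\phi(\tau)$ and $\frac12\|\tau\|^2-\phi(\tau)=\phi(-\tau)$ are convex, so $\nabla\phi$ is 1-Lipschitz. Gaussian integration by parts gives

$$\nabla\phi(\tau)=(u,D\sigma),\qquad u=\mathbb E[t+\sigma^T\xi]_+,\qquad D=\mathbb P(t+\sigma^T\xi>0). \tag{3}$$

If $s=\|\sigma\|>0$, then $D=\Phi(t/s)$ and $u=t\Phi(t/s)+s\Phi'(t/s)$. We fix the constants

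$$\chi=1+\sqrt{2\ln\kappa}\ge3,\qquad \Lambda=24\chi^2\ge216,\qquad \nu=\Phi(1-\chi)\le1/\kappa,$$

and write $\tilde D(\tau)=\max\{D,\nu\}$.

**Lemma 2.2** *Let $\tau=(t,\sigma)$ with $s=\|\sigma\|>0$.*

(a) $\dfrac{\tilde D(\tau)-\nu}{24\chi^4}\,I\preceq\nabla^2\phi(\tau)\preceq2\chi^2\tilde D(\tau)\,I$.

(b) *If $\|\tau'-\tau\|\le s/\Lambda$, then $\frac12\tilde D(\tau)\le\tilde D(\tau')\le2\tilde D(\tau)$.*

*Proof* (a) Rotate $\xi$ so that $\sigma^T\xi=s\xi_1$, and put $\beta=-t/s$. Then

$$\nabla^2\phi(\tau)=\mathbb E\big[1_{\{\xi_1>\beta\}}(1,\xi)(1,\xi)^T\big].$$

Conditionally on $\xi_1>\beta$, the variable $\xi_1$ has mean $a=\Phi'(\beta)/\Phi(-\beta)\ge[\beta]_+$ and variance $b=1+\beta a-a^2\le1$. Since $b\ge0$, we have $a\le1+[\beta]_+$.

Suppose that $\beta\le\chi-1$, so that $\tilde D=D$. The conditional density is at most $a\le\chi$ if $\beta\ge0$, and at most $2\Phi'(0)<1$ otherwise. A density bounded by $\chi$ has variance at least $1/(12\chi^2)$. The matrix $D^{-1}\nabla^2\phi$ is block diagonal, with an identity block and the block

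$$\begin{pmatrix}1&a\\a&a^2+b\end{pmatrix}.$$

This block has trace at most $2\chi^2$ and determinant $b\ge1/(12\chi^2)$. Its eigenvalues therefore lie in $[1/(24\chi^4),2\chi^2]$.

If $\beta>\chi-1$, then $\tilde D=\nu$, and the Hessian lies between $0$ and its value at $\beta=\chi-1$. This proves (a).

(b) The threshold $\beta'$ of $\tau'$ satisfies $|\beta'-\beta|\le2(1+|\beta|)/\Lambda$. As a function of $\beta$, $\ln\tilde D$ has derivative $-a\in[-\chi,0]$ below $\chi-1$ and is constant above it. If $|\beta|\le\chi$, it therefore changes by at most $4\chi^2/\Lambda<\ln2$. If $\beta>\chi$, then $\beta'\ge\chi-1$, and both values of $\tilde D$ equal $\nu$. If $\beta<-\chi$, then $\beta'<0$, and both values lie in $[\frac12,1]$. □

Let $\mathcal X$ be the space of matrices $X=(p,L)\in\mathbb R^{h\times(h+1)}$ with $p\in\mathbb R^h$ and $L$ lower triangular. Let $\mathcal X_+$ be the subset on which $L$ has positive diagonal. For $\alpha>0$ and $z\in\mathbb R^{2m}$, we consider the smooth problem

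$$\min_{X\in\mathcal X_+}J_{\alpha,z}(X):=\frac12\|X\|_F^2+\frac12\,\mathbb E\,\|[z-Bp+BL\xi]_+\|^2-\alpha^2\ln\det L. \tag{4}$$

The middle term is $\sum_i\phi(\tau_i)$, where $t=z-Bp$ and $\tau_i=(t_i,L^TB_i)$. Thus row $i$ is smoothed with its own width $\|L^TB_i\|$. Collect the quantities (3) in a vector $u$ and a diagonal matrix $D$, and put

$$H=I+B^TDB,\qquad w(X)=u+Bp.$$

We call $H$ the Newton matrix, since it is the Hessian of (4) with respect to $p$. We omit $(\alpha,z)$ from the notation when it is fixed. For $\Delta=(\Delta p,\Delta L)\in\mathcal X$,

$$J'(X)[\Delta]=(p-B^Tu)^T\Delta p+\langle HL-\alpha^2L^{-T},\Delta L\rangle=\alpha^2\langle R(X),L^{-1}\Delta\rangle,$$

where

$$R(X)=\alpha^{-2}\big(L^T(p-B^Tu),\ \operatorname{tril}(L^THL-\alpha^2I)\big). \tag{5}$$

The function $J$ is strongly convex and tends to infinity at the boundary of $\mathcal X_+$. It has a unique minimizer $X^\circ$, which we call the *center* of $(\alpha,z)$. By (5), the center satisfies

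$$p=B^Tu,\qquad L^THL=\alpha^2I. \tag{6}$$

We measure proximity to the center by

$$\|\Delta\|_X=\|L^{-1}\Delta\|_F,\qquad \delta(X)=\|R(X)\|_F,\qquad \Gamma(X)=\alpha^{-2}\big(J(X)-J(X^\circ)\big).$$

Multiplication by $L^{-1}$ maps $\mathcal X$ onto itself, so $\alpha^2\delta(X)$ is the norm of $J'(X)$ dual to $\|\cdot\|_X$.

**Lemma 2.3** *Let $\bar X\in\mathcal X_+$ satisfy $\delta(\bar X)\le\frac13$. Every $X\in\mathcal X$ with $\|X-\bar X\|_{\bar X}\le1/\Lambda$ belongs to $\mathcal X_+$ and satisfies*

$$\Lambda^{-2}\alpha^2\|\Delta\|_{\bar X}^2\le J''(X)[\Delta,\Delta]\le\Lambda\alpha^2\|\Delta\|_{\bar X}^2\qquad(\Delta\in\mathcal X).$$

*Proof* Bars denote quantities at $\bar X$. A symmetric matrix $Y$ satisfies $\|Y\|\le\sqrt2\|\operatorname{tril}Y\|_F$. Hence

$$\tfrac12\alpha^2I\preceq\bar L^T\bar H\bar L\preceq\tfrac32\alpha^2I. \tag{7}$$

The hypothesis on $X$ gives $|L_{jj}/\bar L_{jj}-1|\le1/\Lambda$, so $X\in\mathcal X_+$. It also gives

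$$\|\tau_i-\bar\tau_i\|=\|(X-\bar X)^TB_i\|\le\|\bar L^TB_i\|/\Lambda.$$

By Lemma 2.2(b), $\frac12\bar D_{ii}\le\tilde D(\tau_i)\le2(\bar D_{ii}+\nu)$ whenever $B_i\ne0$. Rows with $B_i=0$ contribute constants to $J$. Therefore

$$J''(X)[\Delta,\Delta]=\|\Delta\|_F^2+\sum_{B_i\ne0}\Delta\tau_i^T\nabla^2\phi(\tau_i)\Delta\tau_i+\alpha^2\sum_j\Big(\frac{\Delta L_{jj}}{L_{jj}}\Big)^2,$$

where $\|\Delta\tau_i\|=\|\Delta^TB_i\|$. By Lemma 2.2(a) and $\nu\|B\|^2\le1$, the sum of the first two terms lies between $(48\chi^4)^{-1}\operatorname{tr}(\Delta^T\bar H\Delta)$ and $5\chi^2\operatorname{tr}(\Delta^T\bar H\Delta)$. The last term lies between $0$ and $2\alpha^2\|\Delta\|_{\bar X}^2$. Now apply (7). □

The *Newton-type step* for (4) is

$$X^+=X-\Lambda^{-1}LR(X). \tag{8}$$

Near the center, $\alpha^{-2}LL^T$ approximates $H^{-1}$. Thus (8) takes a damped approximate Newton step in $p$ and updates the triangular factor of the inverse Newton matrix. It costs $O(mh^2)$ operations.

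**Lemma 2.4** *Let $X\in\mathcal X_+$ and $d=\|X-X^\circ\|_{X^\circ}$.*

(a) *If $\delta(X)\le\frac14\Lambda^{-3}$, then $\Gamma(X)\le\frac12\Lambda^2\delta(X)^2$.*

(b) *If $d\le1/\Lambda$, then $\Gamma(X)\le\frac12\Lambda d^2$. If $\Gamma(X)<\frac12\Lambda^{-4}$, then $d\le\Lambda\sqrt{2\Gamma(X)}$.*

(c) *If $\Gamma(X)\le\Lambda^{-8}$, then $\delta(X)^2\le2\Lambda\Gamma(X)$, $X^+\in\mathcal X_+$, and $\Gamma(X^+)\le(1-\Lambda^{-3})\Gamma(X)$.*

(d) $\|w(X)-w(X^\circ)\|_*^2\le2\alpha^2\Gamma(X)$.

*Proof* (a) For $e=\|Y-X\|_X\le1/\Lambda$, Lemma 2.3 gives

$$\alpha^{-2}(J(Y)-J(X))\ge-\delta(X)e+\tfrac12\Lambda^{-2}e^2.$$

The right side is positive at $e=1/\Lambda$, so by convexity the center lies in this ball. Minimizing over $e$ proves (a).

(b) Lemma 2.3 at $X^\circ$ gives $\frac12\Lambda^{-2}d^2\le\Gamma(X)\le\frac12\Lambda d^2$ for $d\le1/\Lambda$. By convexity, $\Gamma(X)\ge\frac12\Lambda^{-4}$ for larger $d$.

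(c) By (b), $d\le\sqrt2\Lambda^{-3}$. Hence $\|\cdot\|_{X^\circ}\le2\|\cdot\|_X$. Integrating $J''$ from $X^\circ$ to $X$ then gives $\delta(X)\le2\Lambda d\le\frac13$. Since $\|X^+-X\|_X=\delta(X)/\Lambda$, Lemma 2.3 at $X$ yields $X^+\in\mathcal X_+$ and

$$0\le\Gamma(X^+)\le\Gamma(X)-\frac{\delta(X)^2}{2\Lambda}.$$

In particular, $\delta(X)^2\le2\Lambda\Gamma(X)\le\frac1{16}\Lambda^{-6}$. Part (a) now gives $\delta(X)^2\ge2\Lambda^{-2}\Gamma(X)$, and the contraction follows.

(d) Since $J'(X^\circ)=0$, the difference $J(X)-J(X^\circ)$ is the sum of the Bregman distances of the terms in (4). The Bregman distance of a convex function with 1-Lipschitz gradient is at least half the squared distance between the gradients [15, Theorem 2.1.5]. Hence

$$2\alpha^2\Gamma(X)\ge\|u-u^\circ\|^2+\|p-p^\circ\|^2.$$

The matrix $P^{-1/2}(I,B)$ has norm one, which proves (d). □

We call $X\in\mathcal X_+$ *accurate* for $(\alpha,z)$ if $\delta(X)\le\Lambda^{-7}$. By Lemma 2.4, an accurate point satisfies

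$$\|X-X^\circ\|_{X^\circ}\le\Lambda^{-5},\qquad \|w(X)-w(X^\circ)\|_*\le\Lambda^{-6}\alpha. \tag{9}$$

The *corrector* applies (8) at most $\lceil8\Lambda^3\ln\Lambda\rceil$ times. It *succeeds* as soon as its current point is accurate. It *fails* if the current point is outside $\mathcal X_+$, or if the steps run out without success. Lemma 2.4(c) shows that

$$\text{the corrector succeeds from every }X\in\mathcal X_+\text{ with }\Gamma(X)\le\Lambda^{-8}. \tag{10}$$

## 3 Properties of the centers

In this section, $t$, $u$ and $w$ denote values at the center of $(\alpha,z)$. Put $v=u-t$. Both $u$ and $v$ are nonnegative, and (6) gives $w=Pu$ and $v=w-z$. We define the residual

$$\rho(\alpha,z)=(I-2S)w+S(z+c)=S(Mu+c-v). \tag{11}$$

The two expressions agree because $SMP^{-1}=I-S$. The first lemma connects (4) with (1).

**Lemma 3.1** *Suppose that $\|\rho(\alpha,z)\|_*\le\sqrt N\alpha$ and that $X$ is accurate for $(\alpha,z)$. Then $\omega=-N^{-1}G^TP^{-1}w(X)$ satisfies $\|\omega-\omega^*\|\le3\sqrt N\alpha$.*

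*Proof* Put $u^*=N[G\omega^*-c]_+$ and $v^*=[c-G\omega^*]_+$. From $\nabla F(\omega^*)=0$ we get $\omega^*=-G^Tu^*/N$ and $v^*=Mu^*+c$.

At the center, let $T=t+BL\xi$. By Jensen's inequality, (3) and (6),

$$u^Tv=\|u\|^2-u^Tt\le\mathbb E\,[T]_+^T(T-t)=\operatorname{tr}(L^TB^TDBL)\le h\alpha^2.$$

Nonnegativity and $u^{*T}v^*=0$ then give $(u-u^*)^T(v-v^*)\le N^2\alpha^2$.

Let $g=Mu+c-v=(I+MP^{-1})\rho$. By Lemma 2.1(b),

$$g^TM^{-1}g\le(N+2+N^{-1})\|\rho\|_*^2\le(N+1)^2\alpha^2.$$

Since $M(u-u^*)=v-v^*+g$, the number $x=\|M^{1/2}(u-u^*)\|$ satisfies $x^2\le N^2\alpha^2+(N+1)\alpha x$. Thus $x\le(2N+1)\alpha$. Using $GG^T\preceq NM\preceq N^2P$ and (9), we conclude that

$$\|\omega-\omega^*\|\le x/\sqrt N+\|w(X)-w\|_*\le3\sqrt N\alpha.\qquad\square$$

Now let $X$ and $X'$ be the centers of $(\alpha,z)$ and $(\alpha',z')$. Write $\Delta$ for a primed quantity minus the unprimed one, and define

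$$\mathcal E=h(\Delta\alpha)^2-\Delta u^T\Delta v. \tag{12}$$

**Proposition 3.1** *The quantity $\mathcal E$ has the following properties.*

(a) *$\mathcal E\ge0$. If $\alpha'\ge\frac34\alpha$ and $\mathcal E<\alpha^2/8$, then $\|L'^{-1}L\|\le2$.*

(b) *Let $\theta\in[0,1]$ and $(\bar\alpha,\bar z,\bar X)=(1-\theta)(\alpha,z,X)+\theta(\alpha',z',X')$. Then*
$$J_{\bar\alpha,\bar z}(\bar X)-\min J_{\bar\alpha,\bar z}\le\theta(1-\theta)\mathcal E.$$

(c) $\|2\Delta\rho-\Delta z\|_*^2\le q^2\big(\|\Delta z\|_*^2+4h(\Delta\alpha)^2-4\mathcal E\big)$.

*Proof* Let $O$ be any orthogonal matrix for which $L^{-1}L'O$ has positive real eigenvalues $\varrho_1,\dots,\varrho_h$. Put $\hat L=L'O$ and

$$T=t+BL\xi,\qquad T'=t'+B\hat L\xi,\qquad U=[T]_+,\qquad V=[-T]_+,$$

and define $U',V'$ from $T'$ in the same way. By rotation invariance, $\mathbb EU'=u'$ and $\mathbb E[U'\xi^T]=D'B\hat L$. By (6), $HL=\alpha^2L^{-T}$ and $H'\hat L=\alpha'^2\hat L^{-T}$.

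Let $\Pi=\mathbb E[U^TV'+U'^TV]\ge0$. Since $U^TV=U'^TV'=0$, Jensen's inequality gives

$$\begin{aligned}
\Pi&=\mathbb E[\Delta U^T\Delta T]-\mathbb E\|\Delta U\|^2\\
&\le\Delta u^T(\Delta t-\Delta u)+\langle B^TD'B\hat L-B^TDBL,\hat L-L\rangle\\
&\le-\Delta u^T\Delta v+\langle\alpha'^2\hat L^{-T}-\alpha^2L^{-T},\hat L-L\rangle\\
&=-\Delta u^T\Delta v+\sum_j\big(\alpha^2+\alpha'^2-\alpha^2\varrho_j-\alpha'^2/\varrho_j\big).
\end{aligned}$$

In the third line we added $\|\hat L-L\|_F^2$. Rearranging, we obtain

$$\Pi+\sum_je_j\le\mathcal E,\qquad e_j:=\big(\alpha\varrho_j^{1/2}-\alpha'\varrho_j^{-1/2}\big)^2. \tag{13}$$

(a) Choose $O$ from the polar decomposition, so that the $\varrho_j$ are the singular values of $L^{-1}L'$. Then (13) shows that $\mathcal E\ge0$. If $\alpha'\ge\frac34\alpha$ and some $\varrho_j\le\frac12$, then $e_j\ge\alpha^2/8$. This proves (a).

(b) Choose $O=I$, so that $\varrho_j=L'_{jj}/L_{jj}$. Let bars denote convex combinations with weight $\theta$. Then $\bar T=\bar U-\bar V$, $[\bar T]_+\le\bar U$, and $\mathbb E[\bar U^T\bar V]=\theta(1-\theta)\Pi$.

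Take any $Y=(p^Y,L^Y)\in\mathcal X_+$, and let $T^Y=\bar z-Bp^Y+BL^Y\xi$. As $\bar U\ge0$,

$$\tfrac12\|[T^Y]_+\|^2-\tfrac12\|[\bar T]_+\|^2\ge\bar U^TT^Y-\|\bar U\|^2=\bar U^T(T^Y-\bar T)-\bar U^T\bar V.$$

Next put $g_j=(1-\theta)\alpha^2/L_{jj}+\theta\alpha'^2/L'_{jj}$. Expanding the product gives $g_j\bar L_{jj}=\bar\alpha^2+\theta(1-\theta)e_j\ge\bar\alpha^2$. Hence

$$\bar\alpha^2\ln\frac{L^Y_{jj}}{\bar L_{jj}}\le\bar\alpha^2\ln\frac{g_jL^Y_{jj}}{\bar\alpha^2}\le g_jL^Y_{jj}-\bar\alpha^2=g_j(L^Y_{jj}-\bar L_{jj})+\theta(1-\theta)e_j.$$

Finally, $\frac12\|Y\|_F^2-\frac12\|\bar X\|_F^2\ge\langle\bar X,Y-\bar X\rangle$. Insert these three estimates in (4). The terms that are linear in $Y-\bar X$ add up to

$$(1-\theta)J'_{\alpha,z}(X)[Y-\bar X]+\theta J'_{\alpha',z'}(X')[Y-\bar X]=0.$$

Therefore $J_{\bar\alpha,\bar z}(Y)-J_{\bar\alpha,\bar z}(\bar X)\ge-\theta(1-\theta)(\Pi+\sum_je_j)$, and (13) proves (b).

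(c) By (11), $2\Delta\rho-\Delta z=(I-2S)(2\Delta w-\Delta z)$. Since $\Delta w=P\Delta u$ and $\Delta w-\Delta z=\Delta v$,

$$\|2\Delta w-\Delta z\|_*^2=\|\Delta z\|_*^2+4\Delta u^T\Delta v.$$

The claim follows from Lemma 2.1(b) and (12). □

## 4 A smoothing Newton algorithm

In view of Lemma 3.1, we want to drive $\alpha$ to zero while keeping $\|\rho\|_*\le\sqrt N\alpha$. The algorithm has two phases, distinguished by a sign $\varsigma$. The first phase subtracts the initial residual $r$ and increases $\alpha$ until $r$ can be dropped. The second phase decreases $\alpha$.

**Algorithm 4.1** *(A two-phase smoothing Newton method)*

**Step 0** Let $Q$ be the least power of two with $Q\ge\kappa^2\Lambda^8$. Set
$$\alpha_0=\|c\|,\qquad z_i^0=-Q\alpha_0\|B_i\|,\qquad X^0=(0,\alpha_0I).$$
Set $r=(I-2S)w(X^0)+S(z^0+c)$, $\varsigma=1$ and $k=0$.

**Step 1** If $\varsigma=1$ and $\|r\|_*\le\frac12\sqrt N\alpha_k$, set $\varsigma=-1$ and $r=0$. With $w(X^k)$ evaluated at $z^k$, compute
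$$\omega^k=-N^{-1}G^TP^{-1}w(X^k),\qquad d^k=(I-2S)w(X^k)+S(z^k+c)-r.$$
For $\eta\in[0,1]$, put
$$\pi(\eta)=\Big(\big(1+\tfrac{\varsigma\eta}{8N}\big)\alpha_k,\ z^k-\eta d^k\Big).$$

**Step 2** Run the corrector for $\pi(1/Q)$ from $X^k$, and call its output $Y$. Set $a=1$ and $b=Q+1$.

**Step 3** While $b>a+1$, repeat the following. Put $j=\min\{2a,\lfloor(a+b)/2\rfloor\}$, and run the corrector for $\pi(j/Q)$ from $X^k+(j/a)(Y-X^k)$. If it succeeds, replace $Y$ by its output and set $a=j$. Otherwise set $b=j$.

**Step 4** Set $\eta_k=a/Q$, $(\alpha_{k+1},z^{k+1})=\pi(\eta_k)$ and $X^{k+1}=Y$. Increase $k$ by one and return to Step 1.

Each pass through Step 3 either doubles $a$ or reduces $b-a$ to at most $\lceil(b-a)/2\rceil$. An iteration therefore calls the corrector at most $2\log_2Q+1$ times.

To analyze iteration $k$, take $r$ as it stands after Step 1 and write $\alpha=\alpha_k$. Let $\alpha(\eta)$ be the first component of $\pi(\eta)$, and put

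$$\Psi(\eta)=\|\rho(\pi(\eta))-r\|_*^2/\alpha(\eta)^2.$$

Let $\mathcal E(\eta)$ be the quantity (12) for the pair $\pi(0),\pi(\eta)$. Note that $|\alpha(\eta)/\alpha-1|\le1/48$.

**Lemma 4.1** *Suppose that $X^k$ is accurate for $\pi(0)$ and that $\Psi(0)\le N$.*

(a) *For $0<\eta\le1$,*
$$\Big(1-\frac\eta{4N}\Big)\Psi(\eta)\le\Big(1-\frac\eta N\Big)\Psi(0)+\frac\eta{16}-\frac{\mathcal E(\eta)}{\eta\alpha^2}. \tag{14}$$
*In particular $\Psi(\eta)\le N$, and $\Psi(\eta)\le N/4$ if $\Psi(0)\le N/4$.*

(b) *The corrector succeeds in Step 2.*

(c) *The corrector succeeds in Step 3 whenever $\mathcal E(j/Q)\le\Lambda^{-12}\alpha^2$.*

(d) $\Psi(\eta_k)\le\Psi(0)+3\eta_k-\Lambda^{-6}$.

*Proof* Put $f=\rho(\pi(0))-r$ and $\epsilon=d^k-f$. By (9),

$$\|\epsilon\|_*\le\alpha/8,\qquad \|d^k\|_*\le(\sqrt N+\tfrac18)\alpha. \tag{15}$$

(a) Expand Proposition 3.1(c) with $\Delta z=-\eta d^k$, and divide by $2\eta$. For $N\ge6$ we have $(1-q^2)/2\ge6/(5N)$ and $1\le2q^2\le2$. Also $h(\Delta\alpha)^2\le\eta^2\alpha^2/64$. Hence

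$$\frac2\eta\|\Delta\rho\|_*^2+2\langle\Delta\rho,d^k\rangle_*\le-\frac{6\eta}{5N}\|d^k\|_*^2+\frac{\eta\alpha^2}{32}-\frac{\mathcal E(\eta)}\eta.$$

Young's inequality gives

$$\|f+\Delta\rho\|_*^2-\|f\|_*^2\le2\langle\Delta\rho,d^k\rangle_*+\frac2\eta\|\Delta\rho\|_*^2+\eta\|\epsilon\|_*^2$$

and $\|f\|_*^2\le\frac65\|d^k\|_*^2+6\|\epsilon\|_*^2$. Combining the three inequalities, we get

$$\|f+\Delta\rho\|_*^2\le\Big(1-\frac\eta N\Big)\|f\|_*^2+2\eta\|\epsilon\|_*^2+\frac{\eta\alpha^2}{32}-\frac{\mathcal E(\eta)}\eta.$$

Now (14) follows from (15) and $\alpha(\eta)^2\ge(1-\frac\eta{4N})\alpha^2$. If $\Psi(0)\le xN$ with $x\in\{\frac14,1\}$, the right side of (14) is at most $(1-\frac\eta{4N})xN$. This gives the remaining claims.

(b) Let $(\alpha',z')=\pi(1/Q)$, and let $\delta'$ be the value of $\delta(X^k)$ for these parameters. Since $H\succeq I$, (7) shows that the triangular factor of $X^k$ has norm at most $2\alpha$. By (15) and $\|P\|\le\kappa$, we have $\|z'-z^k\|\le2\sqrt{\kappa N}\alpha/Q$. Since $\nabla\phi$ is 1-Lipschitz, (3) and (5) give

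$$\begin{aligned}
\alpha'^2\delta'&\le\alpha^2\Lambda^{-7}+2\alpha\|B\|\,\|z'-z^k\|+\sqrt h\,|\alpha'^2-\alpha^2|\\
&\le\alpha^2\Big(\Lambda^{-7}+\frac{4\kappa\sqrt N+1}Q\Big)\le2\alpha^2\Lambda^{-7}.
\end{aligned}$$

Thus $\delta'\le3\Lambda^{-7}$. Lemma 2.4(a) and (10) prove (b).

(c) Let $X_0,X_a,X_j$ be the centers of $\pi(0),\pi(a/Q),\pi(j/Q)$, with triangular factors $L_0,L_a,L_j$. Put $\theta=a/j\in[\frac12,1)$ and $\bar X=(1-\theta)X_0+\theta X_j$.

By Proposition 3.1(b), $\Gamma(\bar X)\le\frac12\Lambda^{-12}$ for the parameters $\pi(a/Q)$. The point $Y$ is accurate for the same parameters. Lemma 2.4(b) and (9) therefore show that each of

$$\|\bar X-X_a\|_{X_a},\qquad \|Y-X_a\|_{X_a},\qquad \|X^k-X_0\|_{X_0}$$

is at most $\Lambda^{-5}$. The first bound implies $\|\bar L^{-1}L_a\|\le2$. Proposition 3.1(a) gives $\|L_j^{-1}L_0\|\le2$. It follows that $\|L_j^{-1}\bar L\|\le2$ and $\|L_j^{-1}L_a\|\le4$.

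The starting point $\hat X$ of the corrector satisfies

$$\hat X-X_j=\theta^{-1}(Y-\bar X)-(\theta^{-1}-1)(X^k-X_0).$$

Hence $\|\hat X-X_j\|_{X_j}\le(16+2)\Lambda^{-5}$. By Lemmas 2.3 and 2.4(b), $\hat X\in\mathcal X_+$ and $\Gamma(\hat X)\le162\Lambda^{-9}\le\Lambda^{-8}$ for the parameters $\pi(j/Q)$. Now apply (10).

(d) By (a), for every $\eta\in(0,1]$,

$$\Psi(\eta)\le\Psi(0)+\frac\eta2-\frac{\mathcal E(\eta)}{\eta\alpha^2}.$$

This proves (d) if $\eta_k=1$. Otherwise the corrector has failed at $\eta'=\eta_k+1/Q\le\min\{1,2\eta_k\}$, so $\mathcal E(\eta')>\Lambda^{-12}\alpha^2$ by (c). Since $\Lambda^{-12}/\eta'\ge2\Lambda^{-6}-\eta'$, we obtain

$$\Psi(\eta')\le\Psi(0)+3\eta_k-2\Lambda^{-6}. \tag{16}$$

Now apply Proposition 3.1(c) to the pair $\pi(\eta_k),\pi(\eta')$. Together with (15), it gives

$$\|\Delta\rho\|_*\le\|\Delta z\|_*+\sqrt h|\Delta\alpha|\le(\sqrt N+\tfrac14)\alpha/Q.$$

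Consequently,

$$\sqrt{\Psi(\eta_k)}-\sqrt{\Psi(\eta')}\le\frac{\|\Delta\rho\|_*+\sqrt N|\Delta\alpha|}{\alpha(\eta_k)}\le\frac{2\sqrt N}Q.$$

Both square roots are at most $\sqrt N$, so $\Psi(\eta_k)-\Psi(\eta')\le4N/Q\le\Lambda^{-6}$. With (16), this proves (d). □

**Proposition 4.1** *Algorithm 4.1 has the following properties.*

(a) *It is well defined, and every $X^k$ is accurate for $(\alpha_k,z^k)$. In the second phase, $\|\rho(\alpha_k,z^k)\|_*\le\sqrt N\alpha_k$.*

(b) *$3\sqrt N\alpha_k\le Q^2\|c\|$ for all $k$.*

(c) *The step sizes of the first $j$ iterations of either phase have sum at least $(j\Lambda^{-6}-N)/3$.*

*Proof* (a) Both $\mathbb P(\xi_1>Q)$ and $\mathbb E[\xi_1-Q]_+$ are at most $1/Q$. At $X^0$ we therefore have $D_{ii}\le1/Q$ and $0\le u_i\le\alpha_0\|B_i\|/Q$. By (5),

$$\delta(X^0)\le2\|B\|_F^2/Q\le\Lambda^{-7}.$$

By (9), the initial $r$ satisfies $\|\rho(\alpha_0,z^0)-r\|_*\le\frac12\sqrt N\alpha_0$. Lemma 4.1(a),(b) shows inductively that each iteration of the first phase produces an accurate point and preserves the bound $\|\rho-r\|_*\le\frac12\sqrt N\alpha_k$. When the phase changes, the triangle inequality gives $\|\rho\|_*\le\sqrt N\alpha_k$. The same lemma preserves accuracy and this bound from then on.

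(b) By Lemma 2.1, the initial $r$ satisfies

$$\|r\|_*\le\|w(X^0)\|+\|z^0\|+\|c\|\le2Q\sqrt\kappa\,\|c\|.$$

The parameter increases only when $\sqrt N\alpha_k<2\|r\|_*$. In that case $3\sqrt N\alpha_{k+1}\le14Q\sqrt\kappa\|c\|\le Q^2\|c\|$. The bound also holds for $k=0$.

(c) Within a phase, the value $\Psi(\eta_k)$ of one iteration is the value $\Psi(0)$ of the next. Sum Lemma 4.1(d) and use $0\le\Psi\le N$. □

**Theorem 4.1** *Let the data, $C>0$ and $\varepsilon>0$ be arbitrary, and let $h$ and $\kappa$ be given by (2). For every $\zeta\in(0,1)$, the iterates of Algorithm 4.1 satisfy*

$$\|\omega^k-\omega^*\|\le3\sqrt N\alpha_k\le\zeta\|c\|\qquad\text{for all }k\ge24N\Lambda^6\ln(Q^5/\zeta).$$

*The first such index is reached after*

$$O\big(\sqrt h\,\ln^{11}\kappa\,\ln(\kappa/\zeta)\big)$$

*Newton-type steps (8), with an absolute implied constant. Each step costs $O(mh^2)$ operations. Given a singular value decomposition of $\bar A$, Step 1 costs $O(mn)$ operations per iteration.*

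*Proof* In the first phase, $\alpha_{k+1}\ge\alpha_k\exp(\eta_k/(9N))$. By Proposition 4.1(b), the step sizes of this phase have sum at most $18N\ln Q$. By Proposition 4.1(c), the second phase therefore starts at an index

$$k_1\le N\Lambda^6(1+54\ln Q).$$

In the second phase, $\alpha_{k+1}\le\alpha_k\exp(-\eta_k/(8N))$. For $k\ge k_1$, Proposition 4.1(b),(c) gives

$$3\sqrt N\alpha_k\le Q^2\|c\|\exp\Big(\frac1{24}-\frac{k-k_1}{24N\Lambda^6}\Big)\le Q^5\|c\|\exp\Big(-\frac k{24N\Lambda^6}\Big).$$

The threshold in the theorem exceeds $k_1$. The error estimate now follows from Lemma 3.1 and Proposition 4.1(a).

We have $N=O(\sqrt h)$, $\Lambda=O(\ln\kappa)$ and $\ln Q=O(\ln\kappa)$. One iteration takes at most

$$(2\log_2Q+1)\lceil8\Lambda^3\ln\Lambda\rceil=O(\ln^5\kappa)$$

steps (8), which gives the total count. Finally, $S$ and $P^{-1}$ are diagonal on the left singular vectors of $G$ and scalar on their orthogonal complement. They can therefore be applied in $O(mn)$ operations. □

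We turn to the local behaviour. The usual active-set Newton step, as in [14], gives exact termination. For $\mathcal I=\{i:G_i^T\omega^k>c_i\}$, let $\hat\omega$ solve

$$\Big(I+\sum_{i\in\mathcal I}G_iG_i^T\Big)\hat\omega=\sum_{i\in\mathcal I}c_iG_i. \tag{17}$$

A *test* solves (17) and stops the algorithm if $\nabla F(\hat\omega)=0$. Let $d_*>0$ be the minimum of $\|c\|$ and the nonzero numbers among $|G_i^T\omega^*-c_i|/\|G_i\|$.

**Theorem 4.2** *Perform a test at the first iteration of the second phase, and again whenever $\alpha_k$ is at most half its value at the previous test. Then Algorithm 4.1 stops with $\hat\omega=\omega^*$ after*

$$O\big(\sqrt h\,\ln^{11}\kappa\,\ln(\kappa\|c\|/d_*)\big)$$

*Newton-type steps and $O(\ln(\kappa\|c\|/d_*))$ tests. Samples may lie on the boundary of the optimal ε-tube.*

*Proof* If $\|\omega^k-\omega^*\|<d_*$, then $\mathcal I$ contains every $i$ with $G_i^T\omega^*>c_i$ and no $i$ with $G_i^T\omega^*<c_i$. Hence

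$$0=\nabla F(\omega^*)=\omega^*+\sum_{i\in\mathcal I}(G_i^T\omega^*-c_i)G_i,$$

so $\omega^*$ is the unique solution of (17). By Lemma 3.1, a test therefore succeeds whenever $3\sqrt N\alpha_k<d_*$.

At any iteration $k$ of the second phase, the latest test was made with a parameter smaller than $2\alpha_k$. Theorem 4.1 with $\zeta=d_*/(2\|c\|)$ thus bounds the number of steps. By Proposition 4.1(b), there are at most $2+\log_2(Q^2\|c\|/d_*)$ tests. □

## 5 The smooth support vector machine with nonlinear kernel

Suppose that $\lambda_j\le\Theta j^{-a}$ for all $j$, where $\Theta\ge1$ and $a>0$. Then (2) gives $h\le\lceil\Theta^{1/(1+a)}\rceil$, so Theorem 4.1 needs $O(\Theta^{1/(2+2a)})$ steps up to logarithmic factors. For the kernel model of [9, Sect. 5] with a bounded positive semidefinite kernel, such decay is automatic.

That model is (1) with $\bar A$ replaced by $(\mathbf K,\mathbf 1)$, where $\mathbf K_{ij}=K(A_i,A_j)$ for a kernel $K$. The reduced model keeps only some columns of $\mathbf K$.

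**Corollary 5.1** *Suppose that $\mathbf K$ is positive semidefinite with diagonal entries at most one. The following statements hold for both the full and the reduced model.*

(a) *We have $h\le\lceil(2Cm^2)^{1/3}\rceil$. With $\bar\kappa=36+4Cm^2$, accuracy $\zeta\|c\|$ is reached in*
$$O\big((1+C^{1/6}m^{1/3})\ln^{11}\bar\kappa\,\ln(\bar\kappa/\zeta)\big)$$
*Newton-type steps.*

(b) *Let $K(x,x')=\exp(-\gamma\|x-x'\|^2)$ with $\gamma>0$, and suppose that $\|A_i\|\le R_0$ for all $i$. Then $h\le d^n+1$, where $d=\lceil3\gamma R_0^2+\ln(2+2Cm^2)\rceil$. For fixed $n$, $\gamma$, $R_0$ and $C$, the number of steps per digit is therefore polylogarithmic in $m$.*

*Proof* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\mathbf K$, continued by zeros. In both models, $\bar A\bar A^T\preceq\mathbf K^2+\mathbf 1\mathbf 1^T$. By interlacing,

$$\lambda_1\le2C(\mu_1^2+m),\qquad \lambda_{j+1}\le2C\mu_j^2\quad(j\ge1). \tag{18}$$

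(a) Since $\operatorname{tr}\mathbf K\le m$, we have $\mu_j\le m/j$. By (18), $\kappa\le\bar\kappa$, and $\lambda_{j+1}\le j$ as soon as $j^3\ge2Cm^2$. Now apply Theorem 4.1.

(b) Expand the kernel as

$$K(x,x')=e^{-\gamma\|x\|^2}e^{-\gamma\|x'\|^2}\sum_{k\ge0}\frac{(2\gamma x^Tx')^k}{k!}.$$

The terms with $k<d$ give a matrix of rank at most $d^n$. The remaining terms give a positive semidefinite matrix. With $s=2\gamma\|A_i\|^2$, its $i$-th diagonal entry is

$$e^{-s}\sum_{k\ge d}\frac{s^k}{k!}\le2^{-d}e^s.$$

Hence $\mu_{d^n+1}\le m2^{-d}e^{2\gamma R_0^2}$. By (18) and the choice of $d$, we get $\lambda_{d^n+2}\le1$, so $h\le d^n+1$. □

Part (a) relies on the intermediate eigenvalues. By the Schur–Horn theorem, there is a positive semidefinite matrix with unit diagonal and eigenvalues $\mu_j=m/(j\sum_{i\le m}i^{-1})$. Consider the full model for this matrix, with $C$ fixed. Its rank is $m$, its effective dimension $\sum_j\lambda_j/(1+\lambda_j)$ is $\Omega(m/\ln m)$, and $\lambda_1=\Omega(m^2/\ln^2m)$. Up to logarithms, the square root of each of these quantities is at least $m^{1/2}$, whereas $\sqrt h=O(m^{1/3})$.
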